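# Overshoot of Riccati feedback laws for dissipative plants in a two-player game under state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-player game representation of a state constrained regulator problem, the opponent chooses a scalar weight on the squared norm of the state and the controller answers with a Riccati feedback law. We study how far such a law can drive the state, in the worst case over all time invariant, strictly dissipative plants of dimension $n$. For constant weights the largest overshoot is asymptotic to $\pi^{-1}\sqrt n\log n$. If the weight varies measurably between two positive constants of ratio $\rho>1$, the overshoot is still bounded independently of the plant. Its worst value is then exponential in $n$, however close $\rho$ is to $1$. As a consequence, when the equilibrium is interior to the constraint set, the Riccati synthesis is valid for all such weights at once, with no inward pointing condition, on a neighborhood that does not depend on the plant.

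## 1. Introduction

Feedback laws for unconstrained linear quadratic problems on an infinite horizon are classical ([2, 5]). They solve the corresponding state constrained problem only as long as their trajectories stay in the constraint set. The usual way of keeping trajectories feasible is an inward pointing condition on the boundary ([4, 14]).

Basco and Dower [4] studied problems of the form

$$\text{minimize }\int_0^\infty \Big(\sup_{\alpha}\{\alpha|h(\xi(s))|^2-b(\alpha)\}+|u(s)|^2\Big)\,ds \tag{1.1}$$

subject to

$$\xi'=\nabla h(\xi)^{-1}\big(Ah(\xi)+Bu\big),\qquad \xi(0)=x,\qquad \xi(\cdot)\subset\Omega, \tag{1.2}$$

where $h$ is a diffeomorphism of $\mathbb R^n$ and $\Omega$ is compact. (We label the quadratic forms by their weight and absorb the control weight in $B$.) As in [7], the supremum is assigned to an opponent, whose strategies are weights $\alpha=q(s)$. The controller answers $q$ with $u=-B^\star P^q h(\xi)$, where $P^q$ is the minimal solution of

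$$-P'=A^\star P+PA-PBB^\star P+q(s)I. \tag{1.3}$$

In [4] this answer is made feasible by an inward pointing condition on the closed loop, which has to be checked for each strategy. A sufficient condition is given there for constant, negative definite $A$. It requires the damping to exceed a multiple of $\|B\|^2\int_0^\infty q$, so it does not apply to weights bounded away from zero.

This suggests a question. *If the plant is dissipative, how far from the equilibrium can the opponent make the optimal controller drive the state?*

High gain feedback is known to produce large transients ([16]). Francis and Glover [10] characterized when the peak of a fixed plant stays bounded as control becomes cheap. Transients of a given plant can be estimated and reduced through Kreiss constants ([3]), and worst case finite horizon trajectories can be computed by optimization ([6]). Decay rates for conservative plants with identity weights are estimated in [8]. These results depend on the plant, as does the Lyapunov bound $(\|P\|\|P^{-1}\|)^{1/2}$. We know of no earlier overshoot estimate that is uniform over dissipative plants or over time dependent weights.

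We answer the question for time independent $A$ and $B$ with $A+A^\star<0$. Let $\kappa_n(\rho)$ be the worst overshoot of the unconstrained optimal trajectories $h(\xi(\cdot))$, over all such plants of dimension $n$ and all positive weights with $\sup q\le\rho\inf q$. We prove that

$$\kappa_n(1)\sim\frac1\pi\sqrt n\,\log n,\qquad\quad \Big(1+\frac{\rho-1}{15\rho^{2/3}}\Big)^{\lfloor n/2\rfloor-1}\le\kappa_n(\rho)\le\big(C\rho^{3/2}\big)^n,$$

with $C$ an absolute constant. Thus the overshoot is bounded whatever the damping, the input matrix and the size of the weight. Yet any freedom to vary the weight in time makes it exponential in the dimension. The reciprocal of $\kappa_n(\rho)$ is the best universal relative radius on which the synthesis of [4] is feasible.

Section 2 collects notation and known facts. Section 3 treats constant strategies. Section 4 treats time dependent strategies and the constrained game. An approximation lemma is proved in the Appendix.

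## 2. Preliminaries

We write $\mathbb R^+=[0,\infty)$, $|\cdot|$ for the Euclidean norm, $B(0,r)$ for the closed ball, and $\|\cdot\|_p$ for the $L^p$ norm. The adjoint of $M$ is $M^\star$, its operator norm is $\|M\|$, its Frobenius norm is $\|M\|_F$, and $M^{-\star}=(M^\star)^{-1}$. Functions on $\mathbb R^+$ are extended by zero. The letter $C$ denotes absolute constants, which may change from line to line.

**Hypothesis H.2.1.** $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ are time independent, and $A+A^\star$ is negative definite.

Let $\mathcal D_n$ be the set of such pairs, with $m$ arbitrary. For $\rho\ge1$, let $\mathcal Q_\rho$ be the set of measurable $q$ on $\mathbb R^+$ with $q_0\le q\le\rho q_0$ for some $q_0>0$. In the variable $z=h(\xi)$, the unconstrained problem associated with $q$ is

$$\text{minimize }\int_0^\infty \big(q|z|^2+|u|^2\big)\,ds,\qquad z'=Az+Bu,\quad z(0)=z_0. \tag{2.1}$$

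The cost is continuous and strongly convex in $u\in L^2$, so it has a unique minimizer.

**Definition 2.2.** $\kappa_n(\rho)$ is the supremum of $\|z\|_\infty$ over the optimal trajectories of (2.1) with $(A,B)\in\mathcal D_n$, $q\in\mathcal Q_\rho$ and $|z_0|=1$.

**Proposition 2.3** ([2, 5, 18]). *Assume H.2.1.*

*(i) For $q\in\mathcal Q_\rho$, the value of (2.1) is $\langle z_0,P^q(0)z_0\rangle$ and the optimal control is $u=-B^\star P^qz$.*

*(ii) For $q\equiv1$, $P^q$ is the unique positive definite solution $P$ of*

$$A^\star P+PA+I=K^\star K,\qquad K=B^\star P. \tag{2.2}$$

*The matrix $\Gamma=A-BK$ is Hurwitz, and for every $u\in L^2$*

$$\|z\|_2^2+\|u\|_2^2=\langle z_0,Pz_0\rangle+\|u+Kz\|_2^2. \tag{2.3}$$

*(iii) Put $\nu(s)=e^{s\Gamma}B$, $N(\zeta)=(\zeta-\Gamma)^{-1}B$ and $M=I-KN$. Then $N=(\zeta-A)^{-1}BM$ and $M^{-1}=I+K(\zeta-A)^{-1}B$. Moreover $N^\star N+M^\star M=I$ on $i\mathbb R$. In particular $\|N(\zeta)\|\le1$ for $\operatorname{Re}\zeta\ge0$.*

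The symbols $P,K,\Gamma,\nu,N,M$ keep this meaning throughout. The next result is Spijker's lemma, transferred from the circle by a Möbius map.

**Proposition 2.4** ([15]). *If $f$ is a quotient of complex polynomials of degree at most $n$ and $|f|\le1$ on $i\mathbb R$, then $\int_{\mathbb R}|f'(i\omega)|\,d\omega\le2\pi n$.*

**Proposition 2.5** ([17]). *If $A+A^\star\le0$, there are a Hilbert space $H$, an isometry $V:\mathbb C^n\to H$ and a strongly continuous unitary group $U$ on $H$ such that $e^{sA}=V^\star U(s)V$ for $s\ge0$.*

**Remark 2.6.** Let $c>0$. Replacing $(B,q)$ by $(\sqrt c\,B,q/c)$ does not change the optimal trajectory, so $q_0$ may be prescribed. Replacing $(A,B,q)$ by $(cA,cB,q(c\,\cdot))$ only rescales time, so a lower bound on the damping would not change $\kappa_n(\rho)$. Adding an uncontrolled state shows that $\kappa_n(\rho)$ is nondecreasing in $n$.

## 3. Constant strategies

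By Remark 2.6, $\kappa_n(1)$ is the supremum of $\|e^{t\Gamma}\|$ over $t\ge0$ and $(A,B)\in\mathcal D_n$.

**Theorem 3.1.** *For all $n\ge1$,*

$$\sqrt n\le\kappa_n(1)\le1+\sqrt n\Big(\frac1\pi\log n+3\Big).$$

*For all large $n$,*

$$\kappa_n(1)\ge\frac{\sqrt n}{\pi}\,(\log n-C\log\log n).$$

**Remark 3.2.**

(a) The first lower bound is obtained with one input and the second with two.

(b) For $n\ge2$ the closed loop need not inherit the negative definiteness of $A$, a property invoked in [4, Section 4.2]. None of the proofs below relies on [4].

### 3.1. Proofs

We begin with an analogue, for rational functions, of Landau's bound on the partial sums of a bounded power series ([13]; see [1] for related degree dependent estimates). Put $L_n=\frac1\pi\log n+3$.

**Lemma 3.3.** *Assume H.2.1. Then $N_t(\omega)=\int_0^te^{-i\omega s}\nu(s)\,ds$ satisfies $\|N_t(\omega)\|\le L_n$ for all $t>0$ and $\omega\in\mathbb R$.*

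*Proof.* Take complex unit vectors $v,w$ and put $f(\zeta)=v^\star N(i\omega+\zeta/t)w$. This function is rational of degree at most $n$, vanishes at infinity, and is bounded by $1$ on the closed right half-plane. Laplace inversion gives

$$v^\star N_t(\omega)w=\frac1{2\pi i}\int f(\zeta)\,\frac{e^\zeta}{\zeta}\,d\zeta,$$

along the imaginary axis with $[-i,i]$ replaced by the right unit semicircle.

The semicircle contributes at most $e/2$. The segments $1\le|\zeta|\le n$ contribute at most $\frac1\pi\log n$. On the two remaining rays we integrate by parts, differentiating $f(\zeta)/\zeta$. By Proposition 2.4 they contribute at most $(4+2\pi n)/(2\pi n)\le1+2/\pi$. Finally, $e/2+1+2/\pi<3$. ∎

The extremal plants have three time scales. Fast states copy the control, slow states supply a step input of size about $\sqrt n$, and intermediate states amplify that step by about $\frac1\pi\log n$. The next three lemmas construct these parts.

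**Lemma 3.4.** *Let $(A,B)\in\mathcal D_n$ have $m$ inputs. For $|z_0|=1$ and $t>0$,*

$$\kappa_{n+m}(1)^2\ge|e^{t\Gamma}z_0|^2+|Ke^{t\Gamma}z_0|^2.$$

*Proof.* For $\varepsilon>0$ define

$$\tilde A=\begin{pmatrix}A&B\\-B^\star&-I\end{pmatrix},\quad \tilde B=\begin{pmatrix}0\\ I/\varepsilon\end{pmatrix},\quad \tilde K=(K\ \ I),\quad \tilde P=\begin{pmatrix}P&0\\0&0\end{pmatrix}+\varepsilon\tilde K^\star\tilde K.$$

Then $\tilde A+\tilde A^\star<0$, $\tilde P>0$ and $\tilde B^\star\tilde P=\tilde K$. By (2.2),

$$Q_\varepsilon:=\tilde K^\star\tilde K-\tilde A^\star\tilde P-\tilde P\tilde A=I+O(\varepsilon).$$

Put $T=Q_\varepsilon^{1/2}$, which tends to $I$. For small $\varepsilon$ the pair $(T\tilde AT^{-1},T\tilde B)$ belongs to $\mathcal D_{n+m}$. Its Riccati solution is $T^{-1}\tilde PT^{-1}$ and its closed loop is $T(\tilde A-\tilde B\tilde K)T^{-1}$.

Let $(z,y)$ be the trajectory of $\tilde A-\tilde B\tilde K$ from $(z_0,0)$, and let $v=y+Kz$. Then

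$$z'=\Gamma z+Bv,\qquad v'=-v/\varepsilon+R(z,v),$$

with $R$ linear and independent of $\varepsilon$. Gronwall's lemma, applied to $|z|^2+|v|^2$, bounds $(z,v)$ on $[0,t]$ uniformly in $\varepsilon$. Hence $|v(s)|\le e^{-s/\varepsilon}|Kz_0|+O(\varepsilon)$. It follows that $(z(t),y(t))\to(e^{t\Gamma}z_0,-Ke^{t\Gamma}z_0)$. ∎

**Lemma 3.5.** *Let $(A_1,B_1)\in\mathcal D_d$ have $m$ inputs, with associated matrices $P_1,K_1,\Gamma_1$. Put*

$$S(t)=I-\int_0^tK_1e^{s\Gamma_1}B_1\,ds.$$

*Then $\kappa_{d+k+m}(1)^2\ge1+k\|S(t)\|^2$ for all $k\ge1$ and $t>0$. This also holds for $d=0$, with $S=I$.*

*Proof.* Fix a unit vector $w\in\mathbb R^m$ and let $\mathbf 1=(1,\dots,1)^\star\in\mathbb R^k$. Put $P_2=\operatorname{diag}(1,\dots,k)$ and $K_2=w\mathbf 1^\star$. Let $A_2$ be the skew-symmetric matrix with off-diagonal entries $1/(i-j)$. Comparing entries gives

$$A_2^\star P_2+P_2A_2+I=\mathbf 1\mathbf 1^\star=K_2^\star K_2.$$

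This is the rank one commutation relation of the Calogero–Moser system ([12]).

Since $A_1$ is invertible, the equation $A_1^\star X+\varepsilon XA_2=K_1^\star K_2$ has a solution $X_\varepsilon$ that stays bounded as $\varepsilon\to0$. Set

$$A=\begin{pmatrix}A_1&0\\0&\varepsilon A_2\end{pmatrix},\quad P=\begin{pmatrix}P_1&X_\varepsilon\\X_\varepsilon^\star&P_2/\varepsilon\end{pmatrix},\quad K=(K_1\ \ K_2),\quad B=P^{-1}K^\star.$$

For small $\varepsilon$ we have $P>0$, and (2.2) holds block by block. Thus $\Gamma^\star P+P\Gamma=-I-K^\star K$, and $\Gamma$ is Hurwitz.

Here we only have $A+A^\star\le0$. However, $X\mapsto\Gamma^\star X+X\Gamma$ is invertible. By the implicit function theorem, the Riccati solution of $(A-\gamma I,B)\in\mathcal D_{d+k}$ tends to $P$ as $\gamma\downarrow0$. So the inequality of Lemma 3.4 holds for $(A,B)$.

As $\varepsilon\to0$, we have $P^{-1}\to\operatorname{diag}(P_1^{-1},0)$, and therefore

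$$\Gamma\to\begin{pmatrix}\Gamma_1&-B_1K_2\\0&0\end{pmatrix}.$$

Take $z_0=(0,\mathbf 1/\sqrt k)$. The second block of $e^{t\Gamma}z_0$ tends to a unit vector, and $Ke^{t\Gamma}z_0\to\sqrt k\,S(t)w$. Maximizing over $w$ gives the claim. ∎

**Lemma 3.6.** *For every large integer $\ell$ there is $(A_1,B_1)\in\mathcal D_d$, with two inputs and $d\le C\ell\log^{40}\ell$, such that $\|S(\ell)\|\ge\frac1\pi\log\ell-C$.*

*Proof.* For an integrable $2\times2$ matrix function $\sigma$ on $\mathbb R$, put

$$\hat\sigma(\omega)=\int e^{-i\omega s}\sigma(s)\,ds,\qquad [\sigma]=\int\Big(1+\frac{|s|}\ell\Big)\|\sigma(s)\|\,ds+\operatorname{Var}\sigma, \tag{3.1}$$

where $\operatorname{Var}$ is the total variation on $\mathbb R$. The norm $[\cdot]$ is submultiplicative under convolution. We also use the Wiener algebra norm $\|D+\hat\sigma\|_{\mathcal W}=\|D\|+\|\sigma\|_1$, with $D$ constant. We call $\hat\sigma$ *causal* if $\sigma$ is supported in $\mathbb R^+$.

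*Step 1: a target for $M$.* Following Fejér's classical example ([19]), let

$$F(\zeta)=\frac1\pi\sum_{j=1}^{\ell}\Big(\frac1j-\frac1\ell\Big)\big(e^{-(\ell-j)\zeta}-e^{-(\ell+j)\zeta}\big).$$

Then $|F(i\omega)|=\frac2\pi\big|\sum_{j\le\ell}(1-j/\ell)\sin(j\omega)/j\big|\le1$, because the sum is a Fejér mean of a function bounded by $\pi/2$. The absolute values of the coefficients of $F$ add up to at most $\log\ell$.

With $\varepsilon=1/\log\ell$, put

$$M_0=\begin{pmatrix}f_1&f_2\\0&f_1\end{pmatrix},\qquad f_1=\frac{\zeta+\varepsilon}{\zeta+1},\qquad f_2=\frac{(1-\varepsilon^2)F(\zeta)}{(\zeta+1)^2}.$$

From now on, transfer functions are evaluated at $\zeta=i\omega$. We have $|f_2|\le1-|f_1|^2$, with positive right-hand side, and $\det(I-M_0^\star M_0)=(1-|f_1|^2)^2-|f_2|^2$. Hence $\|M_0\|\le1$.

Moreover, $M_0-I$ is causal and $\|M_0\|_{\mathcal W}\le C\log\ell$. The integral over $[0,\ell]$ of the kernel of $f_2$ is

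$$\frac{1-\varepsilon^2}\pi\sum_{j=1}^\ell\Big(\frac1j-\frac1\ell\Big)\big(1-(1+j)e^{-j}\big)\ge\frac1\pi\log\ell-C. \tag{3.2}$$

*Step 2: realization.* We have $M_0^{-1}=I+\hat g$, with $g$ real and supported in $\mathbb R^+$. The diagonal entries of $g$ are $(1-\varepsilon)e^{-\varepsilon s}$. Its upper right entry has transform $-(1-\varepsilon^2)F/(\zeta+\varepsilon)^2$, so it is a combination of translates of $se^{-\varepsilon s}$ by at most $2\ell$. Thus $[g]\le C\log^3\ell$. It follows that

$$M_0^{-\star}M_0^{-1}=I+\hat\sigma,\qquad \sigma\text{ real},\qquad \hat\sigma\ge0,\qquad[\sigma]\le C\log^6\ell.$$

Apply Lemma A.1 with $p=\lceil\log^{10}\ell\rceil$. We obtain $(A_1,B_1)$ of the required dimension such that $\Sigma=B_1^\star(i\omega-A_1)^{-\star}(i\omega-A_1)^{-1}B_1$ satisfies $\|\Sigma-\hat\sigma\|_{\mathcal W}\le C\log^{-4}\ell$. Hence $E=M_0^\star(\Sigma-\hat\sigma)M_0$ satisfies $\|E\|_{\mathcal W}\le C\log^{-2}\ell$.

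*Step 3: comparison of the factors.* We use a standard Wiener–Hopf argument ([11]). Let $M$ be associated with $(A_1,B_1)$, and put $X=M_0^{-1}M$. By Proposition 2.3(iii), both $X-I$ and $X^{-1}-I$ are causal, and $M^\star(I+\Sigma)M=I$. The last identity reads $X^\star(I+E)X=I$, or

$$(X-I)+EX=X^{-\star}-I.$$

The kernel of the right-hand side vanishes on $(0,\infty)$. Restricting kernels to that half-line gives

$$\|X-I\|_{\mathcal W}\le\|E\|_{\mathcal W}\,(1+\|X-I\|_{\mathcal W}).$$

So for large $\ell$ we have $\|M-M_0\|_{\mathcal W}\le2\|M_0\|_{\mathcal W}\|E\|_{\mathcal W}\le1$. Since $S(\ell)-I$ is the integral over $[0,\ell]$ of the kernel of $M-I$, the upper right entry of $S(\ell)$ is within $1$ of the left-hand side of (3.2). ∎

*Proof of Theorem 3.1.* Let $(A,B)\in\mathcal D_n$. Taking traces in (2.2) gives

$$\|K\|_F^2=n+\operatorname{tr}\big((A+A^\star)P\big)\le n.$$

By variation of constants and Proposition 2.5,

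$$e^{tA}-e^{t\Gamma}=\int_0^t\nu(s)Ke^{(t-s)A}\,ds=ZV,\qquad Z=\int_0^t\nu(s)KV^\star U(t-s)\,ds.$$

By Stone's theorem, $V^\star U(s)V=\int e^{i\omega s}\mu(d\omega)$ for a positive semidefinite matrix measure $\mu$ of total mass $I$. Therefore

$$ZZ^\star=\int N_t(\omega)\,K\mu(d\omega)K^\star\,N_t(\omega)^\star.$$

Lemma 3.3 now gives $\operatorname{tr}ZZ^\star\le L_n^2\|K\|_F^2\le nL_n^2$. Since $\|e^{tA}\|\le1$, the upper bound follows.

Lemma 3.5 with $d=0$, $m=1$ and $k=n-1$ gives $\kappa_n(1)\ge\sqrt n$, the case $n=1$ being trivial.

For large $n$, take $\ell=\lfloor n/\log^{41}n\rfloor$ in Lemma 3.6, so that $d\le Cn/\log n$. Apply Lemma 3.5 with $k=n-d-2$. Since $\sqrt k\ge\sqrt n\,(1-C/\log n)$ and $\log\ell\ge\log n-C\log\log n$, the last bound follows. ∎

## 4. Time dependent strategies and optimal synthesis

**Theorem 4.1.** *For all $n\ge2$ and $\rho\ge1$,*

$$\Big(1+\frac{\rho-1}{15\rho^{2/3}}\Big)^{\lfloor n/2\rfloor-1}\le\kappa_n(\rho)\le\big(C\rho^{3/2}\big)^n.$$

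*The upper bound also holds for $n=1$. In particular, $C^{-1}n\log\rho\le\log\kappa_n(\rho)\le Cn\log\rho$ for $n\ge4$ and $\rho\ge2$.*

We return to the constrained game. Fix $q_0>0$, $\rho\ge1$, and a continuous function $b:[q_0,\rho q_0]\to\mathbb R^+$ with minimum $0$. Let $\mathcal A$ be the set of measurable $q:\mathbb R^+\to[q_0,\rho q_0]$. Let $W(x)$ be the value of (1.1)–(1.2), with $\alpha$ ranging over $[q_0,\rho q_0]$. Let $V^q(x)$ be the infimum of $\int_0^\infty(q|h(\xi)|^2+|u|^2)\,ds$ subject to (1.2).

**Corollary 4.2.** *Assume H.2.1 and $B(0,r)\subset h(\Omega)$, with $r>0$. Let $|h(x)|\le r/\kappa_n(\rho)$.*

*(i) For every $q\in\mathcal A$, the law $u=-B^\star P^qh(\xi)$ is feasible and optimal at $x$, and $V^q(x)=\langle h(x),P^q(0)h(x)\rangle$.*

*(ii) If $b$ is strictly convex, then*

$$W(x)=\max_{q\in\mathcal A}\Big\{\langle h(x),P^q(0)h(x)\rangle-\int_0^\infty b(q(s))\,ds\Big\}.$$

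*(iii) If $h(\Omega)=B(0,r)$, no radius larger than $r/\kappa_n(\rho)$ makes (i) true for all $(A,B)\in\mathcal D_n$.*

**Remark 4.3.**

(a) No regularity of $\partial\Omega$ and no inward pointing condition is needed in Corollary 4.2.

(b) The restriction on $\rho$ cannot be dropped, even for one planar plant. Take

$$z_1'=-z_1+z_2,\qquad z_2'=-z_1-z_2+u,\qquad z_0=(1,0),$$

with $q=1$ on $[0,\tau]$ and $q=\rho$ afterwards. The state can be steered to $0$ in time $\tau$, so the optimal cost is bounded in $\rho$. As $\rho\to\infty$, $\|z'\|_2$ stays bounded and $\int_\tau^\infty|z|^2\to0$, whence $z(\tau)\to0$. Since $|z_1'|\le\sqrt2|z|$, we get $\liminf\|z\|_\infty\ge1/(\sqrt2\,\tau)$, and $\tau$ is arbitrary.

(c) We do not determine the exact exponential rate in Theorem 4.1.

### 4.1. Proofs

The closed loop may have $n$ time scales with arbitrary ratios. The first lemma bounds its impulse response with constants that do not depend on those ratios.

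**Lemma 4.4.** *Assume H.2.1. There are at most $n$ pairs $(\theta_c,\beta_c)$, with $\theta_c\ge2$ and $\beta_c>0$, such that*

$$\|\nu(s)\|\le\sum_c\theta_c\,\beta_ce^{-\beta_cs}\quad\forall s\ge0,\qquad\quad\prod_c\theta_c\le C^n.$$

*Proof.* Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\Gamma$, with multiplicity. Put $\delta_k=-\operatorname{Re}\mu_k$ and $\chi_k(\zeta)=(\zeta+\bar\mu_k)/(\zeta-\mu_k)$. For $x=-\operatorname{Re}\zeta\ge0$,

$$1\le|\chi_k(\zeta)|^2=1+\frac{4x\delta_k}{|\zeta-\mu_k|^2}\le\Big(\frac{x+\delta_k}{x-\delta_k}\Big)^2. \tag{4.1}$$

The function $N/\prod_k\chi_k$ is analytic on the closed left half-plane, vanishes at infinity, and has norm at most $1$ on $i\mathbb R$. By the maximum principle,

$$\|N(\zeta)\|\le e^{\varphi(x)},\qquad\varphi(x)=\sum_k\log\frac{x+\delta_k}{|x-\delta_k|}.$$

Note that $\varphi$ tends to $0$ at $0$ and at $\infty$, and that $\int_0^\infty\varphi(x)\,dx/x=\pi^2n/2$.

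Let $(\beta_c,\beta_c')$ be the components of $\{\varphi>1\}$ that contain some $\delta_k$. Markov's inequality gives $\prod_c\beta_c'/\beta_c\le e^{\pi^2n/2}$. Let $n_c$ be the number of indices $k$ with $\delta_k\in(\beta_c,\beta_c')$, and let $\Theta_c$ be the product of the corresponding $\chi_k$. On the boundary of the strip $\beta_c\le x\le\beta_c'$ we have $\|N\|\le e$ and $|\Theta_c|\ge1$. Since $N/\Theta_c$ is analytic in the strip and vanishes at infinity, $\|N\|\le e|\Theta_c|$ throughout the strip.

Let $R_c$ be the union, over the same indices, of the rectangles

$$\{\beta_c\le x\le\beta_c',\ \ |\operatorname{Im}(\zeta-\mu_k)|\le n_c\beta_c'\}.$$

On the horizontal part of $\partial R_c$, (4.1) gives $|\Theta_c|\le(1+4/n_c^2)^{n_c/2}\le e^2$. Thus $\|N\|\le e^3$ on $\partial R_c$, whose length is at most $6n_c^2\beta_c'$. The formula

$$\nu(s)=\sum_c\frac1{2\pi i}\oint_{\partial R_c}e^{s\zeta}N(\zeta)\,d\zeta$$

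gives the estimate with $\theta_c=20\,n_c^2\beta_c'/\beta_c$. Since $\sum n_c=n$ and $n_c^2\le4^{n_c}$, we have $\prod_c\theta_c\le(80e^{\pi^2/2})^n$. ∎

**Lemma 4.5.** *For all $n\ge1$ and $\rho\ge1$, $\kappa_n(\rho)\le(C\rho^{3/2})^n\,\kappa_n(1)$.*

*Proof.* By Remark 2.6 we may assume $1/\rho\le q\le1$. Put $\varepsilon=1/(4\rho)$, so that $0\le1-q\le1-4\varepsilon$. Let $|z_0|=1$ and $z^0(s)=e^{s\Gamma}z_0$. Let $\mathsf N$ be convolution with $\nu$.

The map $u\mapsto w=u+Kz$ is a bijection of $L^2$. By (2.3), the cost (2.1) equals $\|w\|_2^2-\int(1-q)|z|^2$ plus a constant. Hence the optimal pair $z,w\in L^2$ satisfies, on $\mathbb R^+$,

$$z=z^0+\mathsf Nw,\qquad w=\mathsf N^\star\big((1-q)z\big). \tag{4.2}$$

We estimate local mean squares of $z$ and $w$, passing from slow scales to fast ones.

*Step 1: local norms.* For $\beta>0$ define

$$\|v\|_{(\beta)}^2=\sup_{t\in\mathbb R}\frac\beta\pi\int\frac{|v(s)|^2}{\cosh\beta(s-t)}\,ds.$$

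This norm is finite on $L^2$ and is at most $\|v\|_\infty$. It is translation invariant, so $\|k*v\|_{(\beta)}\le\|k\|_1\|v\|_{(\beta)}$. For $\beta'\ge\beta$, the Cauchy–Schwarz inequality gives

$$\int_0^\infty\beta'e^{-\beta's}|v(t\pm s)|\,ds\le\sqrt{\pi\beta'/\beta}\;\|v\|_{(\beta)}. \tag{4.3}$$

Let $\nu_\beta(s)=e^{-\beta s}\nu(s)$. The kernels $e^{\pm\beta s/2}\nu_\beta(s)$ have Fourier transforms $N(i\omega+\beta\mp\beta/2)$, of norm at most $1$. So convolution with $\nu_\beta$ and its adjoint are contractions on $L^2(e^{\pm\beta s}ds)$, and hence on $L^2(\cosh\beta(s-t)\,ds)$. By duality they are contractions for the reciprocal weight. Thus neither increases $\|\cdot\|_{(\beta)}$.

By Lemma 4.4, the remainder satisfies

$$\|\nu(s)-\nu_\beta(s)\|\le\beta s\sum_{\beta_c\ge\beta}\theta_c\beta_ce^{-\beta_cs}+\sum_{\beta_c<\beta}\theta_c\beta_ce^{-\beta_cs}. \tag{4.4}$$

The first term has integral $\eta(\beta)=\beta\sum_{\beta_c\ge\beta}\theta_c/\beta_c$.

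*Step 2: choice of scales.* The function $\eta$ is left continuous. It increases linearly up to the first $\beta_c$ and between consecutive ones, and it vanishes beyond the last. Also $\eta(0+)=0$ and $\eta(\beta_c)\ge2$. So $\{\eta>\varepsilon\}$ has $J\le n$ components $(a_i,a_i']$, with $0<a_1<\dots<a_J$. They cover all the $\beta_c$, and $\eta(a_i)\le\varepsilon$. Moreover,

$$\sum_i\log\frac{a_i'}{a_i}\le\int_0^\infty\min\Big\{1,\frac{\eta(\beta)}\varepsilon\Big\}\frac{d\beta}\beta\le\sum_c\int_0^{\beta_c}\min\Big\{1,\frac{\theta_c\beta}{\varepsilon\beta_c}\Big\}\frac{d\beta}\beta=\sum_c\Big(1+\log\frac{\theta_c}\varepsilon\Big).$$

Put

$$D_i=\sqrt{\pi a_i'/a_i}\sum_{\beta_c\in(a_i,a_i']}\theta_c.$$

A sum of numbers not less than $2$ is at most their product. Hence $\prod_iD_i\le(C\sqrt\rho)^n$.

*Step 3: induction over the scales.* Let $\mathsf T$ be $\mathsf N$ or $\mathsf N^\star$. From Step 1 and Lemma 4.4,

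$$\|\mathsf Tv\|_{(a_i)}\le(1+\varepsilon)\|v\|_{(a_i)}+\sum_{k<i}D_k\|v\|_{(a_k)},\qquad\|\mathsf Tv\|_\infty\le\sum_{k\le J}D_k\|v\|_{(a_k)}. \tag{4.5}$$

Write $Z_i=\|z\|_{(a_i)}$, $Y_i=\|w\|_{(a_i)}$ and $S_i=\kappa_n(1)+\sum_{k<i}D_k(Z_k+Y_k)$. Then (4.2) gives

$$Z_i\le(1+\varepsilon)Y_i+S_i,\qquad Y_i\le(1+\varepsilon)(1-4\varepsilon)Z_i+S_i.$$

Since $(1+\varepsilon)^2(1-4\varepsilon)\le1-2\varepsilon$, we get $Z_i\le\frac92\rho S_i$ and $Z_i+Y_i\le10\rho S_i$. Hence $S_{i+1}\le11\rho D_iS_i$. By the second inequality in (4.5),

$$\|z\|_\infty\le S_{J+1}\le\kappa_n(1)\prod_i(11\rho D_i)\le(C\rho^{3/2})^n\kappa_n(1).\qquad∎$$

For the lower bound we use an auxiliary problem in which the weight also multiplies the control:

$$\text{minimize }\int_0^\infty q\,(|z|^2+u^2)\,ds,\qquad z'=Az+Bu,\quad z(0)=z_0. \tag{4.6}$$

Fix $\rho$. Let $\Lambda_n$ be the supremum of $\|qu\|_\infty$ over the optimal controls of (4.6), for single input pairs in $\mathcal D_n$, $|z_0|=1$, and measurable $q$ with values in $[1,\rho]$. Write $z=e^{sA}z_0+\mathsf Hu$. The optimality condition is

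$$qu=f,\qquad f:=-\mathsf H^\star(qz). \tag{4.7}$$

The kernel of $\mathsf H$ lies in $L^1\cap L^2$. So $f$ is continuous, and the map $qz\mapsto f$ is continuous from $L^2$ to $L^\infty$.

We will use the following elementary fact. Suppose that bounded self-adjoint operators $T_\varepsilon\ge cI$, with $c>0$, converge strongly to $T$, and that $v_\varepsilon\to v$. Then

$$T_\varepsilon^{-1}v_\varepsilon-T^{-1}v=T_\varepsilon^{-1}\big(v_\varepsilon-T_\varepsilon T^{-1}v\big)\to0. \tag{4.8}$$

**Lemma 4.6.** *$\Lambda_1\ge\rho$, and $\Lambda_n\le\rho\,\kappa_{n+1}(\rho)$ for all $n\ge1$.*

*Proof.* For $z'=-\gamma z+u$, $z_0=1$ and $q\equiv\rho$, the optimal control has $u(0)=\gamma-\sqrt{1+\gamma^2}$. Letting $\gamma\downarrow0$ gives the first claim.

Given data for (4.6), add a state $y$ with $\varepsilon y'=-y+u$ and $y(0)=0$. Minimize $\int\big(q(|z|^2+y^2)+\eta u^2\big)$, where $\eta>0$. After division by $\eta$ this is a problem (2.1) in dimension $n+1$, with weight in $\mathcal Q_\rho$. So its solution satisfies $|y|\le\kappa_{n+1}(\rho)$.

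As $\varepsilon\to0$, the operator $u\mapsto y$ and its adjoint converge strongly to the identity. Apply (4.8), first as $\varepsilon\to0$ and then as $\eta\to0$. We find that $y$ converges in $L^2$ to the optimal control $u$ of (4.6). Hence $|u|\le\kappa_{n+1}(\rho)$ a.e. ∎

The next lemma adds a fast, lightly damped oscillator and lets the opponent modulate the weight at its natural frequency. Repeating this at separated scales is reminiscent of laminate constructions for elliptic equations ([9]).

**Lemma 4.7.** *For all $n\ge1$, $\displaystyle\Lambda_{n+2}\ge\Big(1+\frac{\rho-1}{15\rho^{2/3}}\Big)\Lambda_n$.*

*Proof.* By Lemmas 4.5 and 4.6, $\Lambda_{n+2}<\infty$. Fix data for (4.6) in dimension $n$, with $u$ and $f$ as in (4.7), and fix $t_0>0$.

Put $\eta=\rho^{-1/3}$. Let $Q$ be the even $2\pi$-periodic function that, on $[-\pi,\pi]$, equals $1$ for $\pi/2-\eta\le|\tau|\le\pi/2$ and equals $\rho$ elsewhere. We write $\langle\cdot\rangle$ for the mean over a period.

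*Step 1: the enlarged problem.* Fix $\delta>0$. Add a state $y\in\mathbb C\cong\mathbb R^2$ with

$$\varepsilon y'=(i-\delta)y+\delta u,\qquad y(0)=0.$$

Then $y=\mathsf G_\varepsilon u$, where $\mathsf G_\varepsilon$ is convolution with $\varepsilon^{-1}G(\cdot/\varepsilon)$ and $G(\tau)=\delta e^{(i-\delta)\tau}$ on $\mathbb R^+$. We have $\|G\|_1=1$ and $g:=|\int G|=\delta/\sqrt{1+\delta^2}$. Adjoints are taken over the reals.

Define

$$q_\varepsilon(s)=Q\big((s-t_0)/\varepsilon\big)\ \text{ if }|s-t_0|\le\sqrt\varepsilon,\qquad q_\varepsilon(s)=q(s)\ \text{ otherwise}.$$

Let $u_\varepsilon$ minimize $\int q_\varepsilon\big(|z|^2+|y|^2+(1-g^2)u^2\big)$, and let $z_\varepsilon$ be the corresponding $z$. This is a problem (4.6) in dimension $n+2$, with control $\sqrt{1-g^2}\,u$. Hence

$$\sqrt{1-g^2}\,\|q_\varepsilon u_\varepsilon\|_\infty\le\Lambda_{n+2}. \tag{4.9}$$

The optimality condition is

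$$(1-g^2)q_\varepsilon u_\varepsilon+\mathsf G_\varepsilon^\star q_\varepsilon\mathsf G_\varepsilon u_\varepsilon=f_\varepsilon:=-\mathsf H^\star(q_\varepsilon z_\varepsilon). \tag{4.10}$$

As $\varepsilon\to0$, $q_\varepsilon\to q$ a.e. Also $\mathsf G_\varepsilon$ and $\mathsf G_\varepsilon^\star$ converge strongly to multiplication by $\int G$ and to its adjoint. Thus

$$(1-g^2)q_\varepsilon+\mathsf G_\varepsilon^\star q_\varepsilon\mathsf G_\varepsilon+\mathsf H^\star q_\varepsilon\mathsf H\ \to\ q+\mathsf H^\star q\mathsf H\quad\text{strongly}.$$

By (4.8), $u_\varepsilon\to u$ in $L^2$. Therefore $f_\varepsilon\to f$ uniformly.

*Step 2: the fast scale.* By (4.9), along a subsequence, $U_\varepsilon(\tau)=u_\varepsilon(t_0+\varepsilon\tau)$ converges weakly-$*$ in $L^\infty(\mathbb R)$ to some $U$. Then $\mathsf G_1U_\varepsilon\to\mathsf G_1U$ pointwise and boundedly. The rescaled weight equals $Q$ for $|\tau|\le\varepsilon^{-1/2}$. Passing to the limit in (4.9) and (4.10) gives

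$$(1-g^2)QU+\mathsf G_1^\star Q\,\mathsf G_1U=f(t_0)\ \text{ on }\mathbb R,\qquad\sqrt{1-g^2}\,\|QU\|_\infty\le\Lambda_{n+2}. \tag{4.11}$$

The solutions of (4.11) form a convex, weakly-$*$ compact set that is invariant under translation by $2\pi$. A limit point of the Cesàro means of the translates of $U$ is therefore a $2\pi$-periodic solution. Call it $U^\delta$.

*Step 3: vanishing damping.* On periodic functions, $\mathsf G_1$ multiplies $e^{ik\tau}$ by $\delta/(\delta+i(k-1))$. As $\delta\to0$, it converges in the operator norm of $L^2(0,2\pi)$ to the projection onto $e^{i\tau}$, while $g\to0$.

Let $\Phi$ be a weak-$*$ limit point of $QU^\delta$. Then $\|\Phi\|_\infty\le\Lambda_{n+2}$, and (4.11) becomes

$$\Phi=f(t_0)-c_1\cos\tau-c_2\sin\tau,\qquad c_1=\langle Q\rangle\Big\langle\frac{\Phi\cos\tau}Q\Big\rangle,\quad c_2=\langle Q\rangle\Big\langle\frac{\Phi\sin\tau}Q\Big\rangle.$$

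Since $Q$ is even, substitution yields $c_1=a\,f(t_0)$, where

$$a=\frac{\langle Q^{-1}\cos\tau\rangle}{\langle Q\rangle^{-1}+\langle Q^{-1}\cos^2\tau\rangle}.$$

As $\eta\le1$, the numerator is $(1-1/\rho)(1-\cos\eta)/\pi\ge(1-1/\rho)\eta^2/7$. The denominator is at most

$$\frac1{\rho(1-1/\pi)}+\frac1{2\rho}+\frac{\eta^3}{3\pi}\le\frac{2.1}\rho.$$

Hence $a\ge(\rho-1)/(15\rho^{2/3})$. Finally,

$$\Lambda_{n+2}\ge|\Phi(\pi)|=(1+a)|f(t_0)|.$$

Taking the supremum over $t_0$ and the data completes the proof. ∎

*Proof of Theorem 4.1.* The upper bound follows from Lemma 4.5, since $\kappa_n(1)\le C^n$ by Theorem 3.1. For the lower bound put $k=\lfloor n/2\rfloor$. Remark 2.6 and Lemmas 4.6 and 4.7 give

$$\kappa_n(\rho)\ge\kappa_{2k}(\rho)\ge\frac{\Lambda_{2k-1}}\rho\ge\Big(1+\frac{\rho-1}{15\rho^{2/3}}\Big)^{k-1}.$$

For $n\ge4$ and $\rho\ge2$, the exponent is at least $n/5$ and the base is at least $1+\rho^{1/3}/30$. This gives the last assertion. ∎

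*Proof of Corollary 4.2.* By Definition 2.2, the optimal trajectory of (2.1) from $z_0=h(x)$ stays in $B(0,r)\subset h(\Omega)$. So it also solves the constrained problem, and (i) follows from Proposition 2.3(i). For any larger radius, Definition 2.2 and Remark 2.6 provide a plant, a strategy in $\mathcal A$, and an initial state whose Riccati trajectory leaves $B(0,r)$. This proves (iii).

For (ii), put $\psi(y)=\max_\alpha\{\alpha y-b(\alpha)\}$. The maximizer is unique, so $\psi$ is convex and $C^1$, and $\psi'(y)\in[q_0,\rho q_0]$ is that maximizer. Also $\psi(0)=0$. The unconstrained cost $\int(\psi(|z|^2)+|u|^2)$ is therefore convex, continuous, coercive and Gâteaux differentiable on $L^2$.

Let $(\bar z,\bar u)$ minimize it, and put $\bar q=\psi'(|\bar z|^2)\in\mathcal A$. The optimality condition for $\bar u$ coincides with that of (2.1) for the weight $\bar q$. Hence $(\bar z,\bar u)$ solves (2.1) for $\bar q$, and it is feasible by (i). Since $\psi(|\bar z|^2)=\bar q|\bar z|^2-b(\bar q)$, we obtain

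$$W(x)=V^{\bar q}(x)-\int_0^\infty b(\bar q(s))\,ds.$$

For any other $q\in\mathcal A$, the inequality $\psi(|z|^2)\ge q|z|^2-b(q)$ gives $W(x)\ge V^q(x)-\int_0^\infty b(q(s))\,ds$. The conclusion follows from (i). ∎

## Appendix

We use the notation (3.1).

**Lemma A.1.** *Let $\ell\ge3$ and $p\ge\log\ell$ be integers. Let $\sigma:\mathbb R\to\mathbb R^{2\times2}$ satisfy $[\sigma]<\infty$, with $\hat\sigma(\omega)$ Hermitian and positive semidefinite for all $\omega$. Then there is $(A,B)\in\mathcal D_d$, with two inputs and $d\le4\ell p^4$, such that*

$$\big\|B^\star(i\omega-A)^{-\star}(i\omega-A)^{-1}B-\hat\sigma\big\|_{\mathcal W}\le C[\sigma]/p.$$

*Proof.* Put $\delta=1/(\ell p)$, $L=\ell p^2$, $J=\ell p^4$ and $\omega_j=2\pi j/L$. Let $\sigma_L=\sum_k\sigma(\cdot+kL)$. Its Fejér mean of order $J$ is

$$\tau(s)=\sum_{|j|<J}C_je^{i\omega_js},\qquad C_j=\frac1L\Big(1-\frac{|j|}J\Big)\hat\sigma(\omega_j)\ge0,\qquad C_{-j}=\overline{C_j}.$$

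Consider the system

$$z_j'=(i\omega_j-\delta)z_j+(2\delta C_j)^{1/2}u,\qquad z_j\in\mathbb C^2,\quad|j|<J.$$

It commutes with the conjugation $(z_j)\mapsto(\overline{z_{-j}})$, $u\mapsto\bar u$. In an orthonormal basis of vectors fixed by this conjugation, its matrices $A$ and $B$ are real. They satisfy $A+A^\star=-2\delta I$, and $d=4J-2$. Moreover,

$$B^\star(i\omega-A)^{-\star}(i\omega-A)^{-1}B=\sum_{|j|<J}\frac{2\delta C_j}{\delta^2+(\omega-\omega_j)^2},$$

which is the Fourier transform of $e^{-\delta|s|}\tau(s)$. It remains to compare this kernel with $\sigma$ in $L^1$.

Since $\delta L=p\ge1$, we have $\sum_ke^{-\delta|s+kL|}\le4$ for all $s$. Also $\|\sigma(\cdot-y)-\sigma\|_1\le|y|\operatorname{Var}\sigma$. The first absolute moment of the normalized Fejér kernel on $[-L/2,L/2]$ is at most $CL\log J/J$. As $\log J\le5p$,

$$\big\|e^{-\delta|\cdot|}(\tau-\sigma_L)\big\|_1\le4\int_0^L\|\tau-\sigma_L\|\,ds\le\frac{C\log J}{p^2}\operatorname{Var}\sigma\le\frac{C[\sigma]}p.$$

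On the other hand,

$$\big\|e^{-\delta|\cdot|}\sigma_L-\sigma\big\|_1\le\int\|\sigma(s)\|\Big(\delta|s|+\sum_{k\ne0}e^{-\delta|s-kL|}\Big)\,ds.$$

For $|s|\le L/2$ the last sum is at most $Ce^{-p/2}$. For $|s|>L/2$ it is at most $4\le8|s|/L$. So the expression in parentheses is at most $C(1+|s|/\ell)/p$, and the conclusion follows. ∎

## References

[1] B. D. O. Anderson and M. Green. Hilbert transform and gain/phase error bounds for rational functions. *IEEE Trans. Circuits Systems*, 35(5):528–535, 1988.

[2] B. D. O. Anderson and J. B. Moore. *Linear Optimal Control*. Prentice-Hall, 1971.

[3] P. Apkarian and D. Noll. Minimizing transients via the Kreiss system norm. Preprint.

[4] V. Basco and P. M. Dower. A two-player game representation for a class of infinite horizon control problems under state constraints. arXiv:1912.08554, 2019.

[5] A. Bensoussan, G. Da Prato, M. C. Delfour, and S. K. Mitter. *Representation and Control of Infinite Dimensional Systems*. Birkhäuser, second edition, 2007.

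[6] A. Couthures, G. Bianchin, and J. M. Hendrickx. Worst-case finite-horizon analysis of perturbed LQR via performance estimation problem. arXiv:2610.29910, 2026.

[7] P. M. Dower, W. M. McEneaney, and M. Cantoni. Game representations for state constrained continuous time linear regulator problems. arXiv:1904.05552, 2019.

[8] D. Estévez and D. Yakubovich. Decay rate estimations for linear quadratic optimal regulators. arXiv:1201.1786, 2012.

[9] D. Faraco. Milton's conjecture on the regularity of solutions to isotropic equations. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 20:889–909, 2003.

[10] B. A. Francis and K. Glover. Bounded peaking in the optimal linear regulator with cheap control. *IEEE Trans. Automat. Control*, 23:608–617, 1978.

[11] I. C. Gohberg and M. G. Krein. Systems of integral equations on a half line with kernels depending on the difference of arguments. *Amer. Math. Soc. Transl. (2)*, 14:217–287, 1960.

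[12] D. Kazhdan, B. Kostant, and S. Sternberg. Hamiltonian group actions and dynamical systems of Calogero type. *Comm. Pure Appl. Math.*, 31:481–507, 1978.

[13] E. Landau. Abschätzung der Koeffizientensumme einer Potenzreihe. *Arch. Math. Phys.*, 21:42–50, 1913.

[14] H. M. Soner. Optimal control with state-space constraint I. *SIAM J. Control Optim.*, 24:552–561, 1986.

[15] M. N. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. *BIT*, 31:551–555, 1991.

[16] H. J. Sussmann and P. V. Kokotović. The peaking phenomenon and the global stabilization of nonlinear systems. *IEEE Trans. Automat. Control*, 36:424–440, 1991.

[17] B. Sz.-Nagy and C. Foias. *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

[18] K. Zhou, J. C. Doyle, and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.

[19] A. Zygmund. *Trigonometric Series*. Cambridge University Press, second edition, 1959.
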